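# A Short Proof That the Manifold Distance Objective Is a Difference of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Aligning two visual patterns amounts to maximizing their correlation over a family of geometric transformations. Kokiopoulou and Frossard proved that this objective is a difference of convex functions (DC) when one pattern is a finite sum of Gaussian or anisotropic refinement atoms, and the transformations are translations, rotations, and isotropic scalings. We give a short proof that uses no theory of DC functions. If $\eta$ is the parameter vector and $\alpha$ the scale, the objective becomes convex upon adding a large multiple of the single convex function $\exp(\|\eta\|^2+1/\alpha)$. This holds on the entire parameter space, including arbitrarily small scales and arbitrarily large translations. The proof neither decomposes individual atoms nor glues local decompositions together. As a complement, we give a decomposition in which every constant is explicit.

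**Index Terms**—Transformation invariance, manifold distance, DC decomposition.

## 1 Introduction

A useful measure of similarity between images should not depend on the position, orientation, or size of the objects they show. The transformed copies of a pattern form its *transformation manifold*, and the distance from a reference image to this manifold is such a measure. Computing it requires finding the best alignment, which is a nonconvex problem.

Kokiopoulou and Frossard [1] approached this problem by expanding the pattern over a dictionary of geometric atoms. Their main theorem [1, Proposition 1] states that the resulting objective is DC, which opens the problem to global DC solvers. Their proof carries a DC decomposition through every operation in the formula for the objective.

In this paper, we prove the theorem by writing down one convex function whose curvature dominates that of the correlation. The correlation is a polynomial in finitely many elementary functions, and differentiation preserves this form. Its second derivatives therefore grow at most polynomially in the translation and the inverse scale, so an exponential dominates them. We never need to calculate these derivatives.

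Section 2 describes the earlier proofs and the sources of our method. Section 3 fixes the model, and Section 4 states the theorem. Section 5 contains the whole proof. Section 6, on which the proof does not depend, gives explicit constants and treats other dictionaries.

## 2 Related Work

The proof in [1] expands each squared coordinate of a transformed atom into 15 terms. It splits the Taylor series of the sine and cosine by sign and checks the convexity of functions such as $\theta^k/\alpha$. It then applies DC rules for products, compositions, sums, and absolute values. Altogether, it uses six lemmas and three auxiliary propositions. Kokiopoulou, Kressner, and Frossard [2] later obtained a DC formulation for alignment from random projections.

The shortest earlier route that we know uses smoothness. A $C^2$ function is locally DC, and Hartman [3] proved that a locally DC function on an open or closed convex subset of $\mathbb R^n$ is DC. Vural and Frossard [4, Section III] invoke these facts for transformation manifolds. Together with the rule for absolute values, they imply the theorem of [1]. The work then lies in Hartman's theorem. Its proof exhausts the domain by convex sets, extends convex functions from these sets, and corrects the extensions inductively so that they stabilize; see Veselý and Zajíček [5, Section 2]. This route gives no closed formula for the decomposition.

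Another approach is to dominate the Hessian directly. On a compact convex set, adding a large quadratic suffices, as in the $\alpha$BB method [6]. This does not prove the full theorem, since in general no quadratic works at all scales (Section 4).

The closest antecedent of our argument is due to Lu, Freund, and Nesterov [7, Propositions 2.1 and 2.4]. They dominate Hessians of polynomial growth by powers of $\|x\|$ or of $\sum_i 1/x_i$, and they suggest combining the two constructions. The condition that both $h+F$ and $h-F$ be convex appears in the definitions of a *control function* [5] and of *smooth adaptability* [8]. Composing an exhaustion function with a rapidly increasing convex function is also a standard device in complex analysis [9]. Lemma 1 below is an instance of these known ideas, and we claim no novelty for it. Our contribution is the observation that it applies to the alignment objective almost without calculation, and so replaces both the DC calculus and Hartman's construction. No result cited in this section is used in our proofs.

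## 3 Transformation Manifolds of Geometric Expansions

### 3.1 Pattern Model

We use the model of [1]. The generating function is

$$\phi(u)=P(u)\,e^{-\|u\|^2},\qquad u\in\mathbb R^2, \tag{1}$$

with $P(u)=1$ for Gaussian atoms and $P(u)=4u_1^2-2$ for anisotropic refinement atoms. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The pattern is

$$s(x)=\sum_{k=1}^K \xi_k\,\phi\big(T_k(x-b_k)\big), \tag{2}$$

where

$$T_k=\begin{bmatrix}1/a_{kx}&0\\0&1/a_{ky}\end{bmatrix}R(\omega_k),\qquad R(\omega)=\begin{bmatrix}\cos\omega&\sin\omega\\-\sin\omega&\cos\omega\end{bmatrix}.$$

The positions $b_k$, scales $a_{kx},a_{ky}>0$, and angles $\omega_k$ are fixed. The constant normalization factors of the atoms are absorbed into the real coefficients $\xi_k$.

### 3.2 Transformation Parameters

A translation $\beta\in\mathbb R^2$, a scaling $\alpha>0$, and a rotation $\theta$ send $s$ to the pattern

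$$x\mapsto \frac1\alpha\, s\!\left(\frac{z(x)}{\alpha}\right),\qquad z(x)=R(-\theta)(x-\beta)=R(-\theta)x+\tau, \tag{3}$$

where $\tau=-R(-\theta)\beta$. The factor $1/\alpha$ preserves the $L^2$ norm.

In [1], the problem is posed in the variables $(\beta,\alpha,\theta)$ and the DC property is proved in the variables $(\tau,\alpha,\theta)$. We treat both at once. Write $\eta=(t,\alpha,\theta)$, where $t=(t_x,t_y)$ stands for either $\beta$ or $\tau$, and let $\eta$ range over the open convex set

$$\Omega=\mathbb R^2\times(0,\infty)\times\mathbb R.$$

We denote the transformed pattern (3) by $s(\eta)$.

## 4 Problem Formulation

Let the reference image $p$ have real values $p_1,\dots,p_M$ at the pixels $x_1,\dots,x_M\in\mathbb R^2$. By (2) and (3), its correlation with $s(\eta)$ is

$$F(\eta)=\langle s(\eta),p\rangle=\frac1\alpha\sum_{k=1}^K\sum_{m=1}^M \xi_k\,p_m\,\phi(u_{km}),\qquad u_{km}=T_k\!\left(\frac{z(x_m)}{\alpha}-b_k\right). \tag{4}$$

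The alignment problem is to maximize $f=|F|$. Define

$$\rho(\eta)=1+\|\eta\|^2+\frac1\alpha. \tag{5}$$

**Proposition 1.** *The objective $f$ is DC on $\Omega$. More precisely, there is a constant $C>0$ such that $h=Ce^{\rho}$ and $g=f+h$ are both convex on $\Omega$.*

The decomposition $f=g-h$ restricts to every convex subset of $\Omega$. Restricting to $0\le\theta<2\pi$ gives [1, Proposition 1], for both generating functions.

The term $1/\alpha$ in (5) accounts for small scales. For example, a single isotropic Gaussian atom and a single pixel, both at the origin, give $f=\alpha^{-1}e^{-\|t\|^2/\alpha^2}$. Then $\partial^2 f/\partial t_x^2=-2\alpha^{-3}$ at $t=0$, so adding a quadratic cannot make $f$ convex on $\Omega$.

The proof has two steps. We first reduce the claim to a growth bound on the Hessian of $F$, and then read that bound off the form of (4).

## 5 DC Decomposition

### 5.1 A Convexity Criterion

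We use two elementary facts. A $C^2$ function with positive semidefinite Hessian on an open convex set is convex, and the maximum of two convex functions is convex.

**Lemma 1.** *Let $F\in C^2(\Omega)$, and let $\Psi$ be a convex $C^2$ function on $(0,\infty)$ such that $\|\nabla^2F\|\le 2\Psi'(\rho)$ on $\Omega$. Then $h=\Psi(\rho)$ and $|F|+h$ are convex.*

**Proof.** Since $1/\alpha$ is convex, $\nabla^2\rho\succeq 2I$. The hypotheses give $\Psi'(\rho)\ge0$ and $\Psi''(\rho)\ge0$, so

$$\nabla^2h=\Psi'(\rho)\,\nabla^2\rho+\Psi''(\rho)\,\nabla\rho\,\nabla\rho^\top\succeq 2\Psi'(\rho)I\succeq\|\nabla^2F\|\,I.$$

Hence $h$, $h+F$, and $h-F$ are convex, and so is $|F|+h=\max\{h+F,\,h-F\}$. □

### 5.2 Growth of the Hessian

**Lemma 2.** *The correlation (4) satisfies $\|\nabla^2F\|\le Ce^{\rho}$ on $\Omega$ for some constant $C>0$.*

**Proof.** Let $\mathcal A$ be the set of real polynomials in the smooth functions

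$$t_x,\quad t_y,\quad \cos\theta,\quad \sin\theta,\quad 1/\alpha,\quad\text{and}\quad E_{km}=e^{-\|u_{km}\|^2}\quad(k\le K,\ m\le M). \tag{6}$$

By (3) and (4), the coordinates of $u_{km}$ are polynomials in the first five functions. Hence $F\in\mathcal A$, by (1).

The partial derivatives of the first five functions are polynomials in those same five, and $\partial E_{km}=-E_{km}\,\partial\|u_{km}\|^2$. Thus $\mathcal A$ is closed under partial differentiation, and it contains every entry of $\nabla^2F$.

Each function in (6) is at most $\rho$ in absolute value. A monomial of degree $d$ in them is therefore bounded by $\rho^d\le d!\,e^\rho$. Summing over the finitely many monomials in the entries of $\nabla^2F$ proves the claim. □

### 5.3 DC Form of the Objective

**Proof of Proposition 1.** Take $C$ from Lemma 2 and apply Lemma 1 with $\Psi(\lambda)=Ce^\lambda$. □

## 6 Evaluation of the DC Decomposition

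### 6.1 Explicit Constants

A DC solver needs numerical values of the two convex parts. The constant $C$ can be extracted from the coefficients in the proof of Lemma 2. The next statement avoids that expansion, and also replaces the exponential by a fifth power.

**Proposition 2.** *Let $r=\max_m\|x_m\|$, and set*

$$L_k=1+\|T_k\|\,(3+r+\|b_k\|),\qquad C_0=400\left(\sum_{m=1}^M|p_m|\right)\left(\sum_{k=1}^K|\xi_k|L_k^2\right).$$

*Then $h=C_0\rho^5$ and $g=f+h$ are convex on $\Omega$, for both generating functions and both choices of $t$.*

**Proof.** See Appendix A. □

### 6.2 Computational Cost

The constant $C_0$ is computed once, in $O(K+M)$ operations. Afterward, $h$ and $\nabla h$ cost $O(1)$ per point. Since $g=\max\{h+F,h-F\}$, the vector $\nabla h+\operatorname{sign}(F)\nabla F$ is a subgradient of $g$. Evaluating $g$ and this subgradient costs $O(KM)$, the same order as in [1, Section 6.2].

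The constant $C_0$ is conservative, and the number of iterations of a cutting plane method depends on the decomposition. We make no claim that our decomposition speeds up the solver.

### 6.3 Discussion

The explicit decomposition of a Gaussian pixel in [1] requires a constant upper bound on the value of that pixel. Its maximum over translations is proportional to $1/\alpha$, so that formula applies when the scale is bounded away from zero. On the whole domain, the argument of [1] rests on a cited composition theorem for DC functions. Propositions 1 and 2 each give one formula valid at all scales.

The proof in Section 5 works unchanged for any polynomial $P$ in (1). Lemma 1 also covers an arbitrary $C^2$ generating function, as the route through Hartman's theorem does. In that case $F\in C^2(\Omega)$. Let $\mu(\lambda)$ be the maximum of $\|\nabla^2F\|$ on the compact set $\{\rho\le\lambda\}$, with $\mu(\lambda)=0$ if this set is empty. The function $\mu$ is finite, nonnegative, and nondecreasing. Therefore

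$$\Psi(\lambda)=\int_0^{\lambda+1}(\lambda+1-v)^2\,\mu(v)\,dv$$

is $C^2$, with

$$\Psi''(\lambda)=2\int_0^{\lambda+1}\mu(v)\,dv\ge0,\qquad \Psi'(\lambda)\ge2\mu(\lambda)\int_\lambda^{\lambda+1}(\lambda+1-v)\,dv=\mu(\lambda).$$

Since $\|\nabla^2F\|\le\mu(\rho)$, Lemma 1 shows that $|F|$ is DC on $\Omega$.

## 7 Conclusions

The DC property of the alignment objective of Kokiopoulou and Frossard follows from one comparison of Hessians. The second derivatives of the correlation grow at most polynomially in $\rho$, while the curvature of $e^\rho$ grows exponentially in every direction. Up to a constant factor, the same convex function therefore serves for every pattern in their model and every reference image, on the whole parameter space.

## Appendix A

### A.1 Proof of Proposition 2

**Proof.** Define $\Phi(y,\alpha)=\alpha^{-1}\phi(y/\alpha)$ on $\mathbb R^2\times(0,\infty)$. By (4),

$$F=\sum_{k,m}\xi_k\,p_m\,\Phi(w_{km}),\qquad w_{km}=\big(T_k(z(x_m)-\alpha b_k),\ \alpha\big). \tag{7}$$

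We first bound the derivatives of $\Phi$. Put $u=y/\alpha$. Every partial derivative of order $j$ has the form $\alpha^{-1-j}Q(u)e^{-\|u\|^2}$, where $Q$ is a polynomial of degree at most $2+2j$. Indeed, $Q=P$ for $j=0$, and one more differentiation in $y_i$ or in $\alpha$ replaces $Q$ by

$$\partial_iQ-2u_iQ\qquad\text{or}\qquad -(1+j)Q-u\cdot\nabla Q+2\|u\|^2Q,$$

respectively. Either operation multiplies the sum of the absolute values of the coefficients by at most $(1+j)+(2+2j)+4=7+3j$. This sum is at most $6$ for $P$, and hence at most $6\cdot7\cdot10=420$ for $j\le2$.

For $0\le d\le6$, we have $\|u\|^de^{-\|u\|^2}\le27e^{-3}<3/2$. Each partial derivative of order $j\le2$ is therefore at most $630\,\alpha^{-1-j}\le630\rho^3$ in absolute value. As $\Phi$ has three variables,

$$\|\nabla\Phi\|\le2000\rho^3,\qquad\|\nabla^2\Phi\|\le2000\rho^3. \tag{8}$$

Next, let $\eta$ move along a straight line at unit speed, and denote derivatives along it by dots. Then $\|\dot t\|$, $|\dot\alpha|$, and $|\dot\theta|$ are at most $1$. The matrix $R(-\theta)$ and its derivatives in $\theta$ are orthogonal. For either choice of $t$, differentiating (3) thus gives

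$$\|\dot z(x_m)\|,\ \|\ddot z(x_m)\|\ \le\ 2+r+\|t\|\ \le\ (3+r)\sqrt\rho.$$

Consequently, $\|\dot w_{km}\|$ and $\|\ddot w_{km}\|$ are at most $L_k\sqrt\rho$. By the chain rule, (8), and $L_k\sqrt\rho\ge1$, the second derivative of $\Phi(w_{km})$ along the line has absolute value

$$\big|\dot w_{km}^\top\,\nabla^2\Phi\;\dot w_{km}+\nabla\Phi^\top\ddot w_{km}\big|\le2000\rho^3\big(L_k^2\rho+L_k\sqrt\rho\big)\le4000L_k^2\rho^4.$$

The direction of the line is arbitrary, so summing in (7) yields $\|\nabla^2F\|\le10\,C_0\rho^4$. Lemma 1 with $\Psi(\lambda)=C_0\lambda^5$ completes the proof. □

## References

[1] E. Kokiopoulou and P. Frossard, "Minimum Distance between Pattern Transformation Manifolds: Algorithm and Applications," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 31, no. 7, 2009, doi:10.1109/TPAMI.2008.156.

[2] E. Kokiopoulou, D. Kressner, and P. Frossard, "Optimal Image Alignment with Random Projections of Manifolds: Algorithm and Geometric Analysis," *IEEE Trans. Image Processing*, vol. 20, no. 6, 2011.

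[3] P. Hartman, "On Functions Representable as a Difference of Convex Functions," *Pacific J. Math.*, vol. 9, pp. 707-713, 1959.

[4] E. Vural and P. Frossard, "Learning Smooth Pattern Transformation Manifolds," *IEEE Trans. Image Processing*, vol. 22, no. 4, 2013, arXiv:1112.5640.

[5] L. Veselý and L. Zajíček, "On Compositions of D.C. Functions and Mappings," *J. Convex Analysis*, vol. 16, 2009, arXiv:0706.0624.

[6] C.S. Adjiman, S. Dallwig, C.A. Floudas, and A. Neumaier, "A Global Optimization Method, αBB, for General Twice-Differentiable Constrained NLPs. I. Theoretical Advances," *Computers and Chemical Eng.*, vol. 22, no. 9, pp. 1137-1158, 1998.

[7] H. Lu, R.M. Freund, and Y. Nesterov, "Relatively Smooth Convex Optimization by First-Order Methods, and Applications," *SIAM J. Optimization*, vol. 28, no. 1, 2018, arXiv:1610.05708.

[8] J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd, "First Order Methods beyond Convexity and Lipschitz Gradient Continuity with Applications to Quadratic Inverse Problems," *SIAM J. Optimization*, vol. 28, no. 3, 2018, arXiv:1706.06461.

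[9] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, third ed. North-Holland, 1990.
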